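# Noise-Induced Condensation in Distributed Average Consensus using Bounded Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear average consensus with bounded transmissions is studied with a constant step size and i.i.d. communication noise of finite variance. The transmit function is non-decreasing, and its gap to saturation is $(\gamma+o(1))/|x|$ with $0\le\gamma<\infty$. On every connected graph, the rescaled state is shown to converge to a diffusion that the graph Laplacian confines to two opposite orthants. Each node's share of the network sum therefore has a limit law, which depends on the transmit function only through $\gamma$. After this limit, the network size is sent to infinity. For vertex-transitive graphs, it is proved that a vanishing fraction of the nodes holds almost the entire sum if and only if the mean hitting time of the random walk, divided by the number of nodes, diverges. This happens on rings and two-dimensional tori. It does not happen on tori of higher dimension or on expanders.

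## I. Introduction

In distributed average consensus, sensors exchange states with their neighbours in order to agree on the mean of their measurements. Dasarathan, Tepedelenlioğlu, Banavar and Spanias [1] limit the peak power of these exchanges by passing each state through a bounded function $h$ before it is sent. They prove that, with decreasing step sizes, this non-linear consensus (NLC) algorithm reaches agreement despite channel noise.

A network that runs indefinitely often keeps its step size constant. For the stable linear algorithm the outcome is well known [4]. The network average performs a random walk, and the nodes follow it at a distance that is bounded in mean square. In the long run, all nodes hold equal shares of the network sum.

Under the NLC algorithm the average performs the same random walk, which carries it into the saturation region of $h$. There, a node with a large state sends almost the same signal as a node with a moderate one. We ask: *how is the sum then divided among the nodes?*

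We answer this for i.i.d. noise and for non-decreasing $h$ whose gap to saturation is $(\gamma+o(1))/|x|$. This class contains the hyperbolic tangent, arctangent, Gudermannian and algebraic functions simulated in [1].

- On every connected graph, the ratio of a node's state to the network average has a limit law as the number of iterations grows (Theorem 1).
- Let $\kappa$ be the mean hitting time of the random walk on the graph, divided by the number of nodes $N$. In the limit law, the expected fraction of nodes with ratio at most $x$ is $O((1+\kappa)x+1/N)$ (Theorem 2).
- Along vertex-transitive graphs of any degree with $N\to\infty$, the limiting ratio tends to zero in probability if and only if $\kappa\to\infty$ (Theorems 3 and 4).

We call the last behaviour *condensation*. The ratios average to one, so it means that a vanishing fraction of the nodes holds almost all of the sum. It occurs although the nodes are identical and the noiseless update moves mass only from larger states to smaller ones.

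Section II recalls the random walk quantities that we need. Section III gives the model and the related literature. Section IV contains the theorems and their proofs. Section V applies them to specific networks, and Section VI concludes.

### Notations and Conventions

For $\mathbf x,\mathbf y\in\mathbb R^N$ we write $\langle\mathbf x,\mathbf y\rangle=N^{-1}\sum_ix_iy_i$, $\bar x=N^{-1}\sum_ix_i$ and $\|\mathbf x\|_1=N^{-1}\sum_i|x_i|$. The all-ones vector is $\mathbf 1$, and $\mathbf M^+$ is the pseudo-inverse of $\mathbf M$. Inequalities between vectors are entrywise. The positive constants $c,C$ may change from line to line.

## II. Review of Random Walks on the Network Graph

Consider a connected simple undirected graph with $N\ge2$ nodes, maximum degree $d$ and Laplacian $\mathbf L$. The matrix $\Delta=\mathbf L/d$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N\le2$. We put
$$\|\mathbf x\|_*^2=\langle\mathbf x,\Delta^+\mathbf x\rangle,\qquad \kappa=\frac1N\sum_{a\ge2}\frac1{\mu_a}.$$
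The seminorm $\|\cdot\|_*$ is a norm on vectors of zero mean, and $\langle\mathbf x,\Delta^+\Delta\mathbf y\rangle=\langle\mathbf x-\bar x\mathbf 1,\mathbf y\rangle$.

The continuous-time random walk with transition matrix $e^{-u\Delta}$ needs mean time $N\kappa$ to hit a uniformly chosen node [17]. Its return probabilities and its truncated Green function are
$$p_i(u)=(e^{-u\Delta})_{ii},\qquad p(u)=\frac1N\sum_ip_i(u),\qquad g(s)=\int_0^sp(u)\,du .$$
The function $p$ is decreasing, so $s/g(s)$ is increasing. Also $p(u)\ge\max\{e^{-u},1/N\}$. Integrating each eigenmode gives
$$\frac1N\sum_{a\ge1}\min\{s,1/\mu_a\}\le2g(s),\qquad g\Big(\frac1{2\mu_2}\Big)\ge\frac\kappa3. \tag{1}$$

A graph is *vertex-transitive* if its automorphisms can map any node to any other. In that case $p_i=p$. Moreover $p(u)\le e^{-u}+1/d$, because a jump lands on a given node with probability at most $1/d$.

## III. System Model and Previous Work

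### A. System Model

The NLC algorithm of [1] with a constant step size $\alpha>0$ is
$$\mathbf X(k+1)=\mathbf X(k)-\alpha\big[\mathbf L\mathbf h(\mathbf X(k))+\mathbf n(k)\big],\qquad k=0,1,\dots \tag{2}$$
Here $\mathbf X(k)$ has entries $x_i(k)$ and average $\bar x(k)$. The map $\mathbf h$ applies $h$ to each entry, and $n_i(k)$ is the total noise received by node $i$. The initial state is deterministic.

### B. Previous Work

The convergence theorems of [1], of its extension to impulsive noise [2], and of the linear theory [3] on which it builds use square-summable step sizes. For a constant step size, [4] computes the steady-state disagreement of the linear algorithm, and [5] shows that on tori it stays bounded in $N$ only in dimension three or more. These are spectral calculations that require linearity. In the linear case $x_i(k)/\bar x(k)\to1$ in probability on every graph.

When $\gamma=0$, our limit is a reflected Brownian motion with reflection matrix $\Delta$. This matrix is singular, so it lies just outside the Harrison–Reiman class [6]. Such matrices arise for closed queueing networks, where the total mass is fixed [7]. The matrix of the complete graph arises in processor sharing [8]. Brownian particles coupled through their local times are studied in [9] up to a breakdown time and in the mean-field limit. We know of no earlier scaling limit for (2), and of no condensation theorem for these reflected systems.

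The closest analogue of our dichotomy is the local extinction of linear particle systems in dimensions one and two [10, Ch. IX]. There the noise is multiplicative and the dynamics are linear. Here the noise is additive and the moment equations do not close.

We borrow several ideas. The compactness argument in Theorem 1 adapts the convexity estimates of [11], [12]. Concave functionals are used to detect extinction in [10]. Accounting for the noise one scale at a time is in the spirit of the matching lower bound of [13].

## IV. Consensus with Bounded Transmissions and a Constant Step Size

### A. The NLC Algorithm in Saturation

**Assumptions**

**(A1)** The graph is connected.

**(A2) Saturation:** The function $h$ is non-decreasing, $h(\pm\infty)=\pm\sqrt\rho$ with $\rho>0$, and
$$\lim_{|x|\to\infty}|x|\,\big(\sqrt\rho-|h(x)|\big)=\gamma\in[0,\infty).$$

**(A3) Independent Noise:** The $n_i(k)$ are i.i.d. with mean zero and variance $d\sigma^2\in(0,\infty)$.

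On a regular graph, $\sigma^2$ is the noise variance per link. The function $\frac2\pi\sqrt\rho\tan^{-1}(\omega x)$ has $\gamma=2\sqrt\rho/(\pi\omega)$. The other three functions named in Section I have $\gamma=0$, as does the hard limiter. Apart from the graph, the only parameter of the limiting dynamics is
$$b=\frac{\gamma}{\alpha\sigma^2}.$$

We now describe the limit. Let $z\ge0$, let $\mathbf B$ be a continuous path in $\mathbb R^N$ with $\mathbf B(0)=\mathbf 0$, and put $m(t)=|z+\bar B(t)|$. An *excursion* is a connected component of $\{t\ge0:m(t)>0\}$. A continuous path $\mathbf Z$ is a *solution* driven by $\mathbf B$ if the following hold.

- $\mathbf Z(0)=z\mathbf 1$, $\bar Z=z+\bar B$, and $\mathbf Z(t)=\mathbf 0$ whenever $m(t)=0$.
- On an excursion where $\bar Z$ has sign $\varsigma$, the vector $\mathbf V=\varsigma\mathbf Z$ satisfies
$$\mathbf V\ge\mathbf 0,\qquad d\mathbf V=\varsigma\,d\mathbf B+\Delta\,d\boldsymbol\lambda,\qquad V_i\,d\lambda_i=b\,dt. \tag{3}$$
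Here the $\lambda_i$ are non-negative atomless measures, finite on compact subsets of the excursion.

Thus $V_i=|Z_i|\le Nm$. When $b=0$, a node follows its own noise until it reaches zero. It then draws from its neighbours just enough to avoid changing sign.

**Theorem 1.** *Let (A1)–(A3) hold. Every continuous path $\mathbf B$ drives exactly one solution $\mathbf Z$. Put $\theta_\nu=\alpha\sigma\sqrt{d\nu}$, and for each $\nu$ start (2) from a state with $\mathbf X(0)/\theta_\nu\to z\mathbf 1$. Then, as $\nu\to\infty$,*
$$\mathbf Z^\nu(t)=\mathbf X(\lfloor\nu t\rfloor)/\theta_\nu$$
*converges in law, uniformly on bounded intervals, to the solution driven by a standard Brownian motion.*

*Proof.* Constants in this proof may depend on the graph and on the path $\mathbf B$.

*Step 1: uniqueness.* Take two solutions and one excursion. Let $e,e'$ be the densities of $\lambda_i,\lambda_i'$ with respect to $\lambda_i+\lambda_i'$. By (3), $V_ie=V_i'e'$, and hence $(V_i-V_i')(e-e')\le0$. Therefore
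$$d\|\mathbf V-\mathbf V'\|_*^2=2\langle\mathbf V-\mathbf V',d\boldsymbol\lambda-d\boldsymbol\lambda'\rangle\le0 .$$
The difference has zero mean and vanishes at the left end of the excursion, so it vanishes throughout.

*Step 2: a bound by the average.* Put $\mathbf B^\nu(t)=-(\alpha/\theta_\nu)\sum_{k<\lfloor\nu t\rfloor}\mathbf n(k)$. By Donsker's theorem and Skorokhod's representation, we may assume that $\mathbf B^\nu\to\mathbf B$ locally uniformly. The rest of the proof is deterministic.

Let $\varepsilon_\nu=\alpha d/\theta_\nu$, which is of order $\nu^{-1/2}$. Fix $T,\delta>0$. Consider an interval with left end $t_0$ on which each entry of $\mathbf B^\nu$ oscillates by at most $\delta$. On it, define $\mathbf Y=\mathbf Z^\nu-\mathbf B^\nu+\mathbf B^\nu(t_0)$. This vector has constant mean $m_0=\bar Z^\nu(t_0)$, and each iteration adds $-\varepsilon_\nu\Delta\mathbf h(\mathbf X)$ to it.

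By (A2), $xh(x)\ge\sqrt\rho|x|-C$. One iteration therefore changes $\|\mathbf Y\|_*^2$ by
$$-2\varepsilon_\nu\langle\mathbf Y-m_0\mathbf 1,\mathbf h(\mathbf X)\rangle+O(\varepsilon_\nu^2)\le-2\varepsilon_\nu\sqrt\rho\,\big(\|\mathbf Y\|_1-|m_0|-2\delta\big)+O(\varepsilon_\nu^2).$$
For large $\nu$, this is at most $-c\delta\varepsilon_\nu$ whenever $\|\mathbf Y\|_*\ge C(|m_0|+\delta)$. Up to $o(1)$, the value $\|\mathbf Y\|_*$ thus never exceeds the larger of this threshold and its initial value. Since $\nu\varepsilon_\nu\to\infty$, it is at most the threshold plus $o(1)$ at the end of an interval of fixed positive length.

Cover $[0,T]$ by finitely many such intervals, apply this to each in turn, and let $\delta\to0$. We obtain
$$\|\mathbf Z^\nu(t)\|_1\le Cm(t)+o(1)\quad\text{uniformly on }[0,T]. \tag{4}$$

*Step 3: compactness inside an excursion.* By symmetry, it suffices to consider a compact interval on which $\bar Z^\nu\ge m_*>0$. Put $\mathbf u=\varepsilon_\nu(\sqrt\rho\,\mathbf 1-\mathbf h(\mathbf X))\ge\mathbf 0$. Each iteration adds $\Delta\mathbf u$ to $\mathbf Y$, and
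$$Z_i^\nu u_i=\frac{x_i\,(\sqrt\rho-h(x_i))}{\alpha\sigma^2\nu}\le\frac C\nu. \tag{5}$$
Let $\mathbf y$ be any vector with mean $m_0$ and $\mathbf y\ge2\delta\mathbf 1$. For large $\nu$, one iteration changes $\|\mathbf Y-\mathbf y\|_*^2$ by
$$2\langle\mathbf Y-\mathbf y,\mathbf u\rangle+\langle\mathbf u,\Delta\mathbf u\rangle\le\frac C\nu-2\delta\bar u+C\varepsilon_\nu\bar u\le\frac C\nu-\delta\bar u. \tag{6}$$

First take $\delta=m_*/2$ and $\mathbf y=m_0\mathbf 1$. Summing (6) and using (4) shows that $\sum_k\bar u(k)$ over the compact interval is bounded in $\nu$. Consequently, for every $A$,
$$h(A)<\sqrt\rho\quad\Longrightarrow\quad\#\{k:\min_ix_i(k)\le A\}=O(\sqrt\nu). \tag{7}$$

Apply (7) on a slightly larger interval, with a fixed $A$ such that $h(A)\le0$. Every time is then preceded, within $O(\nu^{-1/2})$, by a time $t_0$ at which $\mathbf Z^\nu(t_0)\ge-o(1)\mathbf 1$. If the interval starts at zero, then $z>0$ and $t_0=0$ is such a time.

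Starting from $t_0$, use (6) with $\delta\le m_*/3$ and
$$\mathbf y=(1-3\delta/m_*)\,\mathbf Z^\nu(t_0)+(3\delta/m_*)\,m_0\mathbf 1 .$$
This gives $\|\mathbf Z^\nu(t)-\mathbf Z^\nu(t_0)\|_1\le C(\delta+\sqrt{t-t_0})+o(1)$ for as long as $\mathbf B^\nu$ oscillates by at most $\delta$. Hence the $\mathbf Z^\nu$ are asymptotically equicontinuous on the interval, and their limits are non-negative there.

*Step 4: the limit.* By (4) and Step 3, every subsequence has a further subsequence along which $\mathbf Z^\nu$ converges locally uniformly to a continuous $\mathbf Z$. We may also assume that the measures with mass $\mathbf u(k)$ at $k/\nu$ converge vaguely on each excursion to some $\boldsymbol\lambda$. The first two relations in (3) follow.

For the third, split the iterations at a large level $A$. Those with $x_i\le A$ contribute $o(1)$ to $\sum_k|Z_i^\nu|u_i$, because $Z_i^\nu\to0$ uniformly on them. If $b>0$, they also form a vanishing fraction of all iterations, by (7). On the others, (5) and (A2) show that $\nu Z_i^\nu u_i$ is as close to $b$ as we wish. Thus $V_i\,d\lambda_i=b\,dt$.

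An atom $\mathbf e$ of $\boldsymbol\lambda$ would satisfy $\Delta\mathbf e=\mathbf 0$ and $V_ie_i=0$ for all $i$. Since $m>0$, this forces $\mathbf e=\mathbf 0$. So $\mathbf Z$ is a solution, and Step 1 gives convergence of the whole sequence.

Finally, taking $\mathbf B^\nu(t)=\mathbf B(\lfloor\nu t\rfloor/\nu)$ proves existence for every continuous path. It also shows that $\mathbf Z$ is a measurable, non-anticipating function of $\mathbf B$. ∎

From now on $\mathbf B$ is a Brownian motion, and $R_i=V_i/m$. For $z=0$, uniqueness and Brownian scaling show that the law of $\mathbf R(t)$ is the same for all $t>0$. Hence, from any fixed initial state,
$$\mathbf X(k)/\bar x(k)\ \to\ \mathbf R(1)\quad\text{in law as }k\to\infty. \tag{8}$$
For $\gamma=0$ this law depends on the graph alone. Neither a higher peak power nor a smaller step size changes it.

### B. A Balance Identity

**Lemma 1.** *Let $f$ be homogeneous of degree two and $C^2$ near $[0,\infty)^N\setminus\{\mathbf 0\}$. Then*
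$$\mathrm Ef(\mathbf V(T))-f(z\mathbf 1)=\frac12\mathrm E\int_0^T\operatorname{tr}\nabla^2f(\mathbf V)\,dt+\mathrm E\int_0^T\nabla f(\mathbf V)^{\mathrm T}\Delta\,d\boldsymbol\lambda. \tag{9}$$
*Moreover,*
$$\mathrm E\int_0^Tm\,d\bar\lambda\le T\Big(b+\frac\kappa2\Big). \tag{10}$$

*Proof.* Let $\varphi$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Only finitely many excursions reach height $\eta$ before time $T$, so Itô's formula applies to $f(\mathbf V)\varphi(m/\eta)$.

On the orthant, the Hessian of this function is bounded and its gradient is $O(m)$, both uniformly in $\eta$. The stochastic integral therefore has mean zero. The gradient of the cutoff is parallel to $\mathbf 1$, so the term in $d\boldsymbol\lambda$ is $\varphi\,\nabla f^{\mathrm T}\Delta\,d\boldsymbol\lambda$.

For $f=\|\cdot\|_*^2$ this term equals $2\varphi\,(b\,dt-m\,d\bar\lambda)$. Also $\frac12\operatorname{tr}\nabla^2f=\kappa$, $f(z\mathbf 1)=0$ and $f\ge0$. The zeros of $m$ have Lebesgue measure zero, so letting $\eta\to0$ gives (10) by monotone convergence. For general $f$, (9) then follows by dominated convergence. ∎

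In the rest of this section, $\mathbb E$ and $\mathbb P$ refer to three independent objects: the Brownian motion, a uniform node $o$, and a uniform time $t\in[0,T]$.

### C. Networks on which the Sum Stays Spread Out

**Theorem 2.** *There is an absolute constant $C$ such that, on every connected graph and for $0<x<1$,*
$$\mathbb P[R_o(t)\le x]\le(\kappa+2b)\,x+C\Big(\frac1N+\frac{z^2}T\Big).$$
*If $b=0$, then also $\mathbb P[R_o(t)\le x]\ge x/2-C(1/N+z^2/T)$.*

*Proof.* Let $F$ be $C^2$ and zero on $[2,\infty)$, with $|F''|\le2$. Apply (9) to $f=m^2F(V_i/m)$. Its gradient is $mF'(R_i)$ in coordinate $i$, plus a multiple of $\mathbf 1$. The trace of its Hessian is $F''(R_i)+O(1/N)$. Since $\mathrm E\,m(T)^2=z^2+T/N$, averaging over $i$ gives
$$\mathbb EF''(R_o)=-\frac2T\,\mathrm E\int_0^Tm\,\langle F'(\mathbf R),\Delta\,d\boldsymbol\lambda\rangle+O\Big(\frac1N+\frac{z^2}T\Big). \tag{11}$$
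Note that $(\Delta\,d\boldsymbol\lambda)_i\le d\lambda_i$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, non-increasing and zero on $[1,\infty)$. Put $K(r)=\int_0^r\chi$ and $y=K(1)$.

For the upper bound take $F'=K-y$, which lies in $[-y,0]$. Then (10) and (11) give $\mathbb E\chi(R_o)\le(\kappa+2b)y$, up to the error term.

For the lower bound take $F'(r)=K(r)-y(r-r^2/4)$ on $[0,2]$. By concavity $K(r)\ge y\min\{r,1\}$, so $F'\ge0$. When $b=0$ we have $F'(R_i)\,d\lambda_i=0$, because $F'(0)=0$. The main term on the right of (11) is therefore non-negative. Now $F''(r)\le\chi(r)-y+yr/2$ for all $r\ge0$, and $\mathbb ER_o=1$. Hence $\mathbb E\chi(R_o)\ge y/2$, up to the error term.

Letting $\chi$ decrease to the indicator of $[0,x]$ completes the proof. ∎

For $\gamma=0$, the lower bound shows that no large network attains even approximate agreement. Asymptotically, an expected quarter of the nodes or more hold at most half of the average.

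### D. Networks on which the Sum Condenses

Theorem 2 leaves open what happens when $\kappa$ is large. The next theorem gives condensation under a regularity condition on the return probabilities. Section IV-E shows that vertex-transitive graphs always meet this condition. Put $\Psi(x)=x/(1+x)$, with $\Psi(\infty)=1$.

**Theorem 3.** *Let $0\le z\le1$ and $0<T\le N$. Suppose that $12d<s\le Tg(s)$ and that, for some $c_0>0$,*
$$u^2p_i''(u)\ge c_0\,p(u)\qquad\text{for all nodes }i\text{ and all }d\le u\le s. \tag{12}$$
*Then, with $C$ depending only on $c_0$,*
$$\mathbb E\Psi(V_o(t))\le C(1+b)^{1/3}\Big(\ln\frac{g(s)}{g(12d)}\Big)^{-1/18}.$$

The idea is that the noise injected at each spatial scale must appear either as a fluctuation of the state $\mathbf V$ or as a fluctuation of the flow $\boldsymbol\lambda$. Both are non-negative, which limits their total fluctuation over all scales. If the state stays away from zero, there is too little flow to absorb the noise.

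*Proof.* Write $\epsilon=\mathbb E\Psi(V_o(t))\in(0,1)$. We use two parameters,
$$M=C_1(1+b)\epsilon^{-2},\qquad\beta=c_1\epsilon^3M^{-3},$$
where $C_1$ is large and $c_1$ is small, depending only on $c_0$.

*Step 1: scales.* Let $t_j=2^jd$, and let $J\ge1$ be the largest index with $6t_J\le s$. Define
$$g_j=g(6t_j),\qquad\omega_j=\frac{t_j\,p(6t_j)}{g_j},\qquad\Omega=\sum_{j=1}^J\omega_j .$$
Since $p$ decreases, $\ln(g_{j+1}/g_j)\le6\omega_j$. Therefore
$$\ln\frac{g(s)}{g(12d)}\le\ln\frac{g_{J+1}}{g_1}\le6\Omega. \tag{13}$$

Let $\tau_j$ be the largest number of the form $T2^{-l}$, $l\ge0$, that does not exceed $\beta t_j/g_j$. The ratios $t_j/g_j$ increase with $j$ and are at most $T$ for $j\le J$. So $\tau_{j-1}$ divides $\tau_j$, and
$$\frac{\beta t_j}{2g_j}\le\tau_j\le\frac{\beta t_j}{g_j}\le\beta T .$$
Let $I_j=[t,t+\tau_j]$, with time read modulo $T$.

Put $\mathbf Q_j=(\mathbf I+t_j\Delta)^{-1}$ and $\mathbf S_j=\mathbf Q_j\cdots\mathbf Q_1$, with $\mathbf S_0=\mathbf I$. These matrices are symmetric and stochastic. The eigenvalue of $\mathbf S_j$ on the mode $\mu$ lies between $e^{-2t_j\mu}$ and $(1+t_j\mu)^{-1}$. By (1),
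$$\frac1N\operatorname{tr}\mathbf S_j^2\le\frac{2g_j}{t_j},\qquad\frac1N\operatorname{tr}\Delta^+(\mathbf I-\mathbf S_j^2)\le8g_j. \tag{14}$$

Apply (9) to $f(\mathbf x)=\langle\mathbf x,\Delta^+(\mathbf I-\mathbf S_j^2)\mathbf x\rangle\ge0$. Its term in $d\boldsymbol\lambda$ is $2b\,dt-2\langle\mathbf S_j\mathbf V,\mathbf S_jd\boldsymbol\lambda\rangle$. Since $g_j\ge1/2$, we get
$$\mathrm E\int_0^T\langle\mathbf S_j\mathbf V,\mathbf S_j\,d\boldsymbol\lambda\rangle\le T(b+4g_j)\le4(1+b)Tg_j. \tag{15}$$

*Step 2: the total fluctuation is limited.* For $\mathbf v\ge\mathbf 0$, put $a=(\mathbf Q_j\mathbf v)_o$ and $\operatorname{dev}_j(\mathbf v)=\sum_l(\mathbf Q_j)_{ol}|v_l-a|$. By the Cauchy–Schwarz inequality,
$$\Psi(a)-\sum_l(\mathbf Q_j)_{ol}\Psi(v_l)=\sum_l(\mathbf Q_j)_{ol}\frac{(v_l-a)^2}{(1+a)^2(1+v_l)}\ge\frac{\operatorname{dev}_j(\mathbf v)^2}{(1+a)^3}. \tag{16}$$
If $a=\infty$, we read the last ratio as zero, and the left side still dominates it. Define
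$$a_j(t)=(\mathbf S_j\mathbf V(t))_o,\qquad A_j(t)=\operatorname{dev}_j(\mathbf S_{j-1}\mathbf V(t)),$$
$$\ell_j=\frac{(\mathbf S_j\boldsymbol\lambda(I_j))_o}{\tau_jg_j},\qquad\Lambda_j=\frac{\operatorname{dev}_j(\mathbf S_{j-1}\boldsymbol\lambda(I_j))}{\tau_jg_j}.$$

Take $\mathbf v=\mathbf S_{j-1}\mathbf V(t)$ in (16). As $\mathbf Q_j$ is doubly stochastic, the left side has mean $\mathbb E\Psi(a_j)-\mathbb E\Psi(a_{j-1})$. Hence
$$\mathbb E\Psi(a_j)\ge\epsilon,\qquad\sum_{j=1}^J\mathbb E\frac{A_j^2}{(1+a_j)^3}\le1. \tag{17}$$

Next take $\mathbf v=\mathbf S_{j-1}\boldsymbol\lambda(I_j)/(\tau_jg_j)$. For $j\ge2$, the entry $v_o$ is an average of $\tau_j/\tau_{j-1}$ variables, each distributed as $\ell_{j-1}g_{j-1}/g_j$. Since $\Psi$ is concave and $x\Psi'(x)\le1$,
$$\mathbb E\Psi(v_o)\ge\mathbb E\Psi(\ell_{j-1})-\ln(g_j/g_{j-1}).$$
Summing (16) over $j$ and using (13) gives
$$\sum_{j=1}^J\mathbb E\frac{\Lambda_j^2}{(1+\ell_j)^3}\le1+6\Omega. \tag{18}$$

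*Step 3: the noise appears in $A_j$ or in $\Lambda_j$.* Let
$$\mathbf H_j=t_j\Delta\prod_{l=1}^3(l\mathbf I+t_j\Delta)^{-1}.$$
By partial fractions, both $\mathbf H_j$ and $t_j\Delta\mathbf H_j$ are fixed linear combinations of the three matrices $(l\mathbf I+t_j\Delta)^{-1}$. The entries of these matrices lie between $0$ and those of $\mathbf Q_j$. Both combinations annihilate $\mathbf 1$. Therefore
$$|(\mathbf H_j\mathbf v)_o|+|(t_j\Delta\mathbf H_j\mathbf v)_o|\le C\operatorname{dev}_j(\mathbf v).$$

Suppose that $t+\tau_j\le T$ and that $m$ has no zero in $I_j$. Integrate (3) over $I_j$ and apply $\mathbf H_j\mathbf S_{j-1}$. With $\xi_j=\big(\mathbf H_j\mathbf S_{j-1}[\mathbf B(t+\tau_j)-\mathbf B(t)]\big)_o$, we obtain
$$|\xi_j|\le C\big(A_j(t)+A_j(t+\tau_j)+\beta\Lambda_j\big). \tag{19}$$

On the mode $\mu$, the eigenvalue of $\mathbf H_j\mathbf S_{j-1}$ is at least $\frac16t_j\mu\,e^{-3t_j\mu}$. Given only $o$ and $t$, the variable $\xi_j$ is thus a centred Gaussian whose variance, by (12), is at least
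$$\tfrac1{36}\,\tau_jt_j^2\,p_o''(6t_j)\ge c\,\tau_j\,p(6t_j)\ge c\beta\omega_j. \tag{20}$$

*Step 4: a good event.* Fix $j$. By (17), $\mathbb P[a_j(t)\ge\epsilon/2]\ge\epsilon/2$. We remove five events from this one.

1. The interval $I_j$ wraps around $T$ or contains a zero of $m$. From any starting point, a Brownian motion vanishes somewhere in $[t,t+\tau]$ with probability at most $C\sqrt{\tau/t}$. So this event has probability at most $C\sqrt\beta$.
2. For some $r\in[t,t+\tau_j]$, $|(\mathbf S_j[\mathbf B(r)-\mathbf B(t)])_o|>\epsilon/4$. By (14) and Doob's inequality, this has probability at most $C\beta/\epsilon^2$.
3. $\int_{I_j}a_j\,(\mathbf S_jd\boldsymbol\lambda)_o\ge\epsilon M\tau_jg_j/8$. By (15), this has probability at most $C(1+b)/(\epsilon M)$.
4. Either $a_j(t)$ or $a_j(t+\tau_j)$ exceeds $M$. Since $\mathbb Ea_j=\mathbb Em\le2$, this has probability at most $4/M$.
5. $\xi_j^2<c_2\epsilon^2\beta\omega_j$. By (20), this has probability at most $C\sqrt{c_2}\,\epsilon$.

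For suitable $C_1,c_1,c_2$, each probability is at most $\epsilon/20$, and $\beta M\le\epsilon/8$. The remaining event $G_j$ has probability at least $\epsilon/4$.

We claim that $\ell_j\le M$ on $G_j$. Since $\Delta\mathbf S_j=(\mathbf S_{j-1}-\mathbf S_j)/t_j$ and $\boldsymbol\lambda\ge\mathbf 0$, equation (3) gives
$$a_j(r)\ge\frac\epsilon2-\frac\epsilon4-\frac{(\mathbf S_j\boldsymbol\lambda([t,r]))_o}{t_j},\qquad r\in I_j .$$
As long as $(\mathbf S_j\boldsymbol\lambda([t,r]))_o\le M\tau_jg_j$, the right side is at least $\epsilon/4-\beta M\ge\epsilon/8$. If that level were reached within $I_j$, the third event would occur. This proves the claim.

*Step 5: conclusion.* Square (19) and take its expectation on $G_j$. There $a_j(t)$, $a_j(t+\tau_j)$ and $\ell_j$ are all at most $M$. Since $t+\tau_j$ is also uniform modulo $T$,
$$c\,\epsilon^3\beta\omega_j\le CM^3\Big(\mathbb E\frac{A_j^2}{(1+a_j)^3}+\beta^2\,\mathbb E\frac{\Lambda_j^2}{(1+\ell_j)^3}\Big).$$
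Summing over $j$ with (17) and (18) yields
$$c\,\epsilon^3\beta\,\Omega\le CM^3(1+\beta^2\Omega).$$
We have $M^3\beta=c_1\epsilon^3$, so for small $c_1$ the last term is absorbed on the left. Hence
$$\Omega\le CM^6\epsilon^{-6}\le C(1+b)^6\epsilon^{-18},$$
and (13) completes the proof. ∎

### E. The Criterion for Vertex-Transitive Networks

The next lemma is a heat-trace form of the commutator inequalities for homogeneous spaces in [14], [15]. Versions for graphs appear in [16]. We include the proof because we need a constant that does not depend on the degree.

**Lemma 2.** *On a connected vertex-transitive graph, $u^2p''(u)\ge p(u)/100$ whenever $d\le u\le1/(2\mu_2)$.*

*Proof.* Let $\mathbf P=\mathbf I-\Delta$, and let $\mathbf v_a$ be eigenvectors of $\Delta$, orthonormal for the ordinary inner product. Let $\Phi_i$ be the vector of values at node $i$ of those $\mathbf v_a$ that have eigenvalue $\mu_2$. By transitivity $|\Phi_i|$ does not depend on $i$, and neither does
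$$w=\sum_lP_{il}|\Phi_i-\Phi_l|^2=2\mu_2|\Phi_i|^2>0 .$$
In particular, $|\Phi_i-\Phi_l|^2\le dw$ on every edge.

Define $q_{aa'}=|\sum_i\Phi_iv_a(i)v_{a'}(i)|^2$, which is symmetric in $a,a'$. Applying $\Delta-\mu_a$ to the function $i\mapsto\Phi_iv_a(i)$ gives
$$\sum_lP_{il}(\Phi_i-\Phi_l)v_a(l)=\mu_2\Phi_iv_a(i)+\sum_lP_{il}(\Phi_i-\Phi_l)\big(v_a(l)-v_a(i)\big).$$
We use Parseval's identity together with $\sum_{i,l}P_{il}(v_a(i)-v_a(l))^2=2\mu_a$. The left side of the display gives the first bound below. The right side and the Cauchy–Schwarz inequality give the second:
$$\sum_{a'}(\mu_{a'}-\mu_a)q_{aa'}=\frac12\sum_{i,l}P_{il}|\Phi_i-\Phi_l|^2v_a(i)v_a(l)\ge\frac w2(1-d\mu_a),$$
$$\sum_{a'}(\mu_{a'}-\mu_a)^2q_{aa'}\le w(\mu_2+4\mu_a).$$

The symmetry of $q$ and the inequality $(e^{-x}-e^{-y})(y-x)\le\frac12(e^{-x}+e^{-y})(y-x)^2$ imply
$$\sum_{a,a'}e^{-u\mu_a}(\mu_{a'}-\mu_a)q_{aa'}\le\frac u2\sum_{a,a'}e^{-u\mu_a}(\mu_{a'}-\mu_a)^2q_{aa'}.$$
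Together these give $(1-u\mu_2)p(u)\le(d+4u)|p'(u)|$. In the stated range, it follows that $p(u)\le10u|p'(u)|$. The lemma now follows from $p'^2\le p\,p''$. ∎

**Theorem 4.** *Fix $h$, $\alpha$ and $\sigma$. Let (A1)–(A3) hold on a sequence of vertex-transitive graphs with $N\to\infty$. On each graph, let $R^{(N)}$ be the limit in law of $x_1(k)/\bar x(k)$ as $k\to\infty$. Then*
$$R^{(N)}\to0\ \text{in probability}\quad\Longleftrightarrow\quad\kappa\to\infty .$$

*Proof.* Take $z=0$ and $T=N$. By (8) and transitivity, $R^{(N)}$ has the law of $R_o(t)$.

If $\kappa$ is bounded along a subsequence, Theorem 2 gives a fixed $x>0$ such that $\Pr[R^{(N)}\le x]\le1/2$ for all large $N$ in that subsequence.

Suppose that $\kappa\to\infty$, and take $s=1/(2\mu_2)$. By Section II,
$$g(s)\ge\kappa/3,\qquad g(12d)\le13,\qquad s\le Ng(s).$$
In particular $s>12d$ for large $N$. Lemma 2 supplies (12), so Theorem 3 shows that $V_o(t)\to0$ in probability. The variable $m(t)$ is positive almost surely, and its law does not depend on $N$. Hence $R_o(t)=V_o(t)/m(t)\to0$ in probability. ∎

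The nodes with $R_i\le x$ together hold at most a fraction $x$ of the sum. When $\kappa\to\infty$, it follows that with probability tending to one, $o(N)$ nodes hold a fraction $1-o(1)$ of it.

## V. Examples

### A. Long Runs on Regular Networks

On the torus $\mathbb Z_n^D$ with $D$ fixed, $\kappa$ is of order $N$ for $D=1$, of order $\ln N$ for $D=2$, and bounded for $D\ge3$ [17]. On expanders and complete graphs, $\kappa\le1/\mu_2$ is bounded.

So the sum condenses on the ring and on the two-dimensional torus, for every $h$ satisfying (A2) and every fixed step size. It does not condense on the other networks. For $\gamma=0$ and $D=3$, where $\kappa\to1.516\ldots$, Theorem 2 gives
$$0.5\,x-o(1)\le\Pr[R^{(N)}\le x]\le1.52\,x+o(1),\qquad0<x<1 .$$

### B. Overdriven Amplifiers

Condensation does not require the average to have drifted. Suppose that all sensors start in agreement at a large value $\theta$ and run for $T\theta^2/(d\alpha^2\sigma^2)$ iterations. As $\theta\to\infty$, Theorem 1 applies with $z=1$.

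Now let $N\to\infty$ and $T\to\infty$ with $T/N\to0$. The network average stays at $(1+o(1))\theta$ in probability throughout the run. On the ring and the two-dimensional torus, $p(u)\ge c/u$ for $u\ge1$. Take $s=\min\{T,1/(2\mu_2)\}$, so that $g(s)\to\infty$. Lemma 2 and Theorem 3 then give $V_o(t)\to0$ in probability.

Thus the network still carries the correct average, yet a typical sensor at a typical iteration reports $o(\theta)$. In dimension three or more, Theorem 2 rules this out.

### C. Irregular Networks

Theorem 3 needs no symmetry. Consider graphs of bounded degree such that
$$c\,u^{-D/2}\le p_i(u)\le C\,u^{-D/2}\qquad\text{for all }i\text{ and }1\le u\le s_N,$$
where $0<D\le2$ and $s_N\to\infty$. Since $p_i''$ is decreasing, a second difference gives
$$(A-1)^2u^2p_i''(u)\ge p_i(u)-2p_i(Au),\qquad A>1 .$$
For a large constant $A$, this proves (12) up to $s_N/A$. With $s=\min\{T,s_N/A\}$ we have $g(s)\to\infty$. A uniformly chosen node therefore shows the condensation described in both examples above.

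## VI. Conclusions

The NLC algorithm has been analysed with a constant step size, under (A1)–(A3). On every connected graph its rescaled state converges to a diffusion that depends on the amplifier only through the tail constant $\gamma$. On growing vertex-transitive networks, the limiting shares condense exactly when the mean hitting time of the random walk is much larger than the number of nodes.

The limit in the number of iterations, or in the signal level, is taken before the limit in $N$. We have not bounded how many iterations a given network needs to approach it. The exponent $1/18$ in Theorem 3 is not claimed to be sharp, and the large-network law of the shares for bounded $\kappa$ remains to be identified.

## References

[1] S. Dasarathan, C. Tepedelenlioğlu, M. Banavar and A. Spanias, "Non-linear distributed average consensus using bounded transmissions," arXiv:1302.5371, 2013.

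[2] S. Dasarathan, C. Tepedelenlioğlu, M. Banavar and A. Spanias, "Robust consensus in the presence of impulsive channel noise," arXiv:1408.3704, 2014.

[3] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[4] L. Xiao, S. Boyd and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[5] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.*, vol. 9, 1981.

[7] J. M. Harrison, R. J. Williams and H. Chen, "Brownian models of closed queueing networks with homogeneous customer populations," *Stochastics Stochastics Rep.*, vol. 29, 1990.

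[8] K. Ramanan, "Reflected diffusions defined via the extended Skorokhod map," *Electron. J. Probab.*, vol. 11, 2006.

[9] G. Baker, B. Hambly and P. Jettkant, "Particle systems and McKean–Vlasov dynamics with singular interaction through local times," preprint, 2025.

[10] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[11] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, 1979.

[12] E. Cépa, "Problème de Skorohod multivoque," *Ann. Probab.*, vol. 26, 1998.

[13] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[14] P. Li, "Eigenvalue estimates on homogeneous manifolds," *Comment. Math. Helv.*, vol. 55, 1980.

[15] E. M. Harrell and J. Stubbe, "On trace identities and universal eigenvalue estimates for some partial differential operators," *Trans. Amer. Math. Soc.*, vol. 349, 1997.

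[16] B. Hua and A. Yadin, "Universal inequalities for Dirichlet eigenvalues on discrete groups," preprint, 2020.

[17] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
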